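# A Short Proof that Honeycomb Kuramoto Networks Have No Spurious Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillator network is a useful associative memory when it has many stable states and all of them are known. Guo et al. showed that identical Kuramoto oscillators with equal positive weights, placed on a chain of $m$ cycles of length $n_c\ge5$ joined at single nodes, have exactly $(2\lceil n_c/4\rceil-1)^m$ stable phase-locked configurations up to rotation. In this paper we give a short, self-contained proof of their theorem. One trigonometric identity yields both the equilibrium conditions and a destabilizing perturbation of every unwanted equilibrium, including those where the Jacobian vanishes. The proof needs neither the theory of winding vectors nor that of analytic gradient flows.

## I. Introduction

Following Hopfield [1], one can store patterns as the stable equilibria of a dynamical system and recall them by letting the system relax. Such a design should have many stable equilibria, and none of them should be spurious, that is, unrelated to a stored pattern. Guo, Ogranovich, Venkatakrishnan, Shapiro, Bullo and Pasqualetti [2] meet both requirements with identical Kuramoto oscillators on a chain of cycles, which they call a 1D honeycomb network. Exhibiting the memories is easy, and nearly all of their proof is spent on excluding other stable states.

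In this paper we exclude those states with a single perturbation, which transfers a small angle from one edge of a cycle to another. At every equilibrium that is not a memory, some such transfer destroys the equilibrium without raising the energy. The energy then falls by a fixed amount, because it takes only finitely many values at equilibria.

**Related work.** The proof in [2] combines an analysis of nodes of degree two, an induction over the cycles, a theorem of Absil and Kurdyka on analytic gradient flows [3], and the theory of winding vectors [4]. A revised proof appears in the extended version [5].

For a single ring, the stable twisted states are classical [6], and the equilibria and their linear stability are described in [7], [8]. Sclosa [9] proves that equilibria with zero Jacobian are unstable. Buescu and Oliveira [10] analyze a discrete-time ring completely, including its degenerate equilibria. Networks glued at a node are studied by Canale and Monzón [11]. Taylor [12] obtains exponentially many stable states by attaching rings to a tree.

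We borrow several ideas from these works. Our transfer amounts to rotating one side of an edge cut, the perturbation behind the stability test in [12]. Moving at constant energy to a state that is not an equilibrium is the idea used for one case of [2, Lemma 1.1]. The description of an equilibrium on a ring by two angles $\alpha$ and $\pi-\alpha$ is standard [7], [8]. A comparison of energy levels like ours is used for the two completely degenerate equilibria of a ring in [10, Proposition 3.10].

**Contributions.** We prove Theorems 3.1 and 3.2 of [2] in full, excluding spurious states even under the weak requirement of Lyapunov stability. The theorems belong to [2], and we prove the first by the same standard linearization. Our contribution is a simpler proof of the second, which treats all unwanted equilibria at once and does not distinguish junction nodes from other nodes. It uses only calculus and compactness.

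**Organization of the paper.** Section II fixes the model. Section III states and proves the two theorems, with one short lemma deferred to the Appendix. Section IV compares the argument with earlier ones, and Section V concludes.

## II. Problem formulation and background

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ nodes. The Kuramoto model with common natural frequency $\omega$ and common weight $c>0$ is

$$
\dot\theta_i=\omega+c\sum_{j:\,\{i,j\}\in\mathcal E}\sin(\theta_j-\theta_i),\qquad \theta_i\in\mathbb R/2\pi\mathbb Z. \tag{1}
$$

Passing to a rotating frame and rescaling time, we take $\omega=0$ and $c=1$. A configuration is *phase-locked* if all its velocities agree. Since the velocities sum to zero, the phase-locked configurations are exactly the equilibria.

We identify configurations that differ by a common rotation, so the state space is a compact torus. *Unstable* means not Lyapunov stable in this space. An unstable equilibrium is also unstable before the identification, and it is not asymptotically stable.

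Orient the edges, and write $x_e=\theta_j-\theta_i\in\mathbb R/2\pi\mathbb Z$ for the phase difference along $e=(i,j)$. Then (1) reads $\dot\theta=-\nabla f(\theta)$, where the energy $f$ satisfies

$$
f(\theta)=-\sum_{e\in\mathcal E}\cos x_e,\qquad \dot f=-\|\nabla f\|^2 . \tag{2}
$$

## III. Stable configurations of 1D honeycomb networks

Let $\mathcal G$ be a union of $m\ge1$ cycles $\mathcal C_1,\dots,\mathcal C_m$, each of length $n_c\ge3$, such that every cycle after the first has exactly one node in common with the union of the earlier ones. Then $n=m(n_c-1)+1$. This class contains the 1D honeycomb networks of [2], for every choice of junction nodes.

We orient each cycle cyclically, so that

$$
\sum_{e\in\mathcal C_p}x_e=0 \pmod{2\pi},\qquad p=1,\dots,m. \tag{3}
$$

Conversely, any angles $x_e$ satisfying (3) are the phase differences of exactly one configuration, which depends smoothly on them. Indeed, fix the phase of one node of $\mathcal C_1$ and add up the differences around $\mathcal C_1,\mathcal C_2,\dots$ in turn. Each cycle starts at its only node with an assigned phase, and it closes up by (3).

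**Theorem 3.1 (Stored configurations [2]).** *Consider (1) on $\mathcal G$. For each $k\in\mathbb Z^m$ with $|k_p|\le\lceil n_c/4\rceil-1$ for all $p$, exactly one configuration satisfies*

$$
x_e=\frac{2\pi k_p}{n_c}\qquad\text{for all } e\in\mathcal C_p,\quad p=1,\dots,m. \tag{4}
$$

*These $(2\lceil n_c/4\rceil-1)^m$ configurations are distinct, phase-locked and locally exponentially stable.*

*Proof.* The angles (4) satisfy (3), so they determine one configuration. The bound on the integer $k_p$ is equivalent to $|2\pi k_p/n_c|<\pi/2$. Hence different vectors $k$ give different configurations, and $\cos x_e>0$ on every edge.

A cycle that enters node $i$ along $a$ and leaves along $b$ contributes $\sin x_b-\sin x_a=0$ to $\dot\theta_i$, so the configuration is an equilibrium. Its Jacobian $J=-\nabla^2f$ is symmetric, and

$$
v^\top Jv=-\sum_{e=(i,j)\in\mathcal E}(v_j-v_i)^2\cos x_e
$$

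is negative unless $v$ is constant. Constant vectors are the direction of common rotation, so exponential stability follows by linearization. ∎

Equation (4) restates conditions (C1) and (C2) of [2]. Those conditions prescribe a common admissible difference on $n_c-1$ edges of each cycle, and (3) forces the same difference on the last edge. The capacity, or number of memories per node, is therefore

$$
C=\frac{(2\lceil n_c/4\rceil-1)^m}{m(n_c-1)+1},
$$

which grows exponentially with $n$ for each fixed $n_c\ge5$.

We now turn to the other equilibria. Take a configuration $\theta$ and two distinct edges $a,b$ of one cycle. Replacing $x_a$ by $x_a+s$ and $x_b$ by $x_b-s$ preserves (3), so it defines a smooth curve of configurations $\theta^s$ with $\theta^0=\theta$. The addition formula for the cosine gives

$$
f(\theta^s)-f(\theta)=(\sin x_a-\sin x_b)\sin s+(\cos x_a+\cos x_b)(1-\cos s). \tag{5}
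$$

If $\theta$ is an equilibrium, the derivative of (5) at $s=0$ vanishes. Thus every equilibrium satisfies

$$
\sin x_a=\sin x_b\qquad\text{whenever $a$ and $b$ lie on the same cycle.} \tag{6}
$$

**Theorem 3.2 (Absence of spurious memories [2]).** *Every phase-locked configuration of (1) on $\mathcal G$ other than those of Theorem 3.1 is unstable.*

*Proof.* Let $\theta$ be an equilibrium. Suppose first that $\cos x_e>0$ on every edge. The sine is injective on $(-\pi/2,\pi/2)$, so by (6) all edges of $\mathcal C_p$ carry the same angle in this interval. By (3) this angle is a multiple of $2\pi/n_c$. Hence $\theta$ is one of the configurations of Theorem 3.1.

Otherwise, choose an edge $a$ with $\cos x_a\le0$ and two further edges $b,b'$ of its cycle, and form $\theta^s$ from $a$ and $b$. By (6) we have $|\cos x_b|=|\cos x_a|$, so $\cos x_a+\cos x_b\le0$. Then (5) gives

$$
f(\theta^s)\le f(\theta).
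$$

The sine takes each value at most twice per period, so for all small $s\ne0$,

$$
\sin(x_a+s)\ne\sin x_a=\sin x_{b'} .
$$

Thus $\theta^s$ violates (6) and is not an equilibrium.

By (2), the energy of the trajectory starting at $\theta^s$ drops strictly below $f(\theta)$. By Lemma A.1, it then drops below $f(\theta)-\delta$, where $\delta>0$ does not depend on $s$. So trajectories starting arbitrarily close to $\theta$ leave its fixed neighborhood $\{f>f(\theta)-\delta\}$, and $\theta$ is unstable. ∎

**Remark 1 (Unequal cycles).** Each cycle may have its own length $n_p\ge3$ and its own weight $c_p>0$. The terms belonging to $\mathcal C_p$ are then multiplied by $c_p$, and the proofs, including that of Lemma A.1, are otherwise unchanged. The number of stable configurations becomes $\prod_p(2\lceil n_p/4\rceil-1)$. □

## IV. Comparison with existing proofs

The table lists the four ingredients of the proof of Theorem 3.2 in [2] and what replaces each of them.

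| Task | Proof in [2] | Present proof |
|---|---|---|
| Exclude differences of size at least $\pi/2$ | A second-derivative test in one case, and a constant-energy perturbation in the other | The sign of (5) |
| Handle adjacent junction nodes | Induction over the cycles, using minimizers of restricted energies | Not needed, since (5) holds for any two edges of a cycle |
| Identify the remaining equilibria | A bound and a uniqueness theorem for winding vectors [4] | Injectivity of the sine on $(-\pi/2,\pi/2)$ |
| Pass from energy to instability | The theorem of [3], which rests on the Łojasiewicz inequality | Lemma A.1 |

The revised proof in [5] starts from a Taylor expansion of the energy and an analysis of its Hessian. We could consult only the opening of that proof, so we do not compare it step by step. However, no argument based on the Hessian alone can prove Theorem 3.2. For $n_c=8$, the equilibrium with $x_e=\pi/2$ on every edge has zero Hessian. It is not isolated either, since giving four edges of a cycle the angle $\pi/2+s$ and the other four $\pi/2-s$ produces a curve of equilibria through it.

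One could also assemble a proof from the literature on rings. This would require a reduction to single cycles in the spirit of [11], the Hessian case analysis of [8, Theorem IV.1] or [10, Section 3], and a separate higher-order argument at the degenerate states, as in [9, Theorem 8] or [10, Remark 3.8]. Both [9] and [10] then rely on analyticity to conclude instability. Our proof of Theorem 3.2 computes no Hessian and has no separate degenerate case.

## V. Conclusions and future work

For identical oscillators with equal positive weights on a 1D honeycomb network, the absence of spurious memories follows from identity (5) and the finiteness of the set of equilibrium energies. The argument depends on being able to change two phase differences of a cycle while keeping all others fixed. This generally fails when cycles share edges. It would be interesting to find an equally direct argument for such networks, for instance the two-dimensional hexagonal arrays studied numerically in [2].

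## Appendix

The following lemma uses only (2), (3) and (6).

**Lemma A.1 (Energy gap).** *Consider (1) on the graph $\mathcal G$ of Section III. For every $h\in\mathbb R$ there is $\delta>0$ such that every trajectory that reaches an energy below $h$ also reaches an energy below $h-\delta$.*

*Proof.* Fix an equilibrium and a cycle. By (6), there is an angle $\alpha$ such that $r$ edges of the cycle carry $\alpha$ and the other $n_c-r$ carry $\pi-\alpha$. Put $d=2r-n_c$. The cycle contributes $-d\cos\alpha$ to the energy, and (3) gives $d\alpha\in\pi\mathbb Z$. So either $d=0$ and the contribution is zero, or $\alpha$ is one of $2|d|$ angles. Since $|d|\le n_c$, only finitely many contributions are possible. Summing over the cycles shows that $f$ takes finitely many values at equilibria.

Choose $\delta>0$ so that none of these values lies in $[h-\delta,h)$. Suppose that a trajectory has energy $h'\in[h-\delta,h)$ at some time. The compact set $\{h-\delta\le f\le h'\}$ contains no equilibrium, so on this set $\dot f=-\|\nabla f\|^2$ is bounded above by a negative constant. The energy therefore falls below $h-\delta$ in finite time. ∎
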